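# Variance-Adaptive and High-Probability Best-of-Both-Worlds Bounds for Online Learning with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns online learning with a strongly observable directed feedback graph that has $K$ vertices and independence number $\alpha$. Ito, Tsuchiya and Honda (2022a) gave a single algorithm with regret $\tilde O(\sqrt{\alpha T})$ for adversarial losses and $O(\alpha\ln^3T/\Delta_{\min})$ for stochastic losses. Dann, Wei and Zimmert (2023) lowered the latter to $O(\alpha\ln^2K\ln T/\Delta_{\min})$. We replace $\alpha/\Delta_{\min}$ in this bound by a quantity $\kappa$ that sums $1+\sigma_i^2/\Delta_i$ over independent sets, where $\sigma_i^2$ and $\Delta_i$ are the unknown variance and gap of arm $i$. This quantity is always $O(\alpha/\Delta_{\min})$, and is only logarithmic in $1/\Delta_{\min}$ when the variances are small. The $O(\sqrt{\alpha T}\ln K)$ adversarial bound and the square-root dependence on corruption are preserved. With one parameter increased, the algorithm also bounds the realized regret with high probability against adaptive adversaries. A lower bound shows that $\kappa\ln T$ is necessary on a family of instances covering every $\alpha$.

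## 1 Introduction

In online learning with feedback graphs (Mannor and Shamir, 2011), a player selects one of $K$ arms in each of $T$ rounds and sees the losses of its out-neighbors in a known directed graph. Multi-armed bandits and prediction with expert advice are special cases. For *strongly observable* graphs, the minimax regret is $\tilde\Theta(\sqrt{\alpha T})$ at long horizons (Alon et al., 2015).

A best-of-both-worlds (BOBW) algorithm attains this rate and also has polylogarithmic regret when the losses are stochastic. Answering a question of Erez and Koren (2021), Ito et al. (2022a) constructed one for every strongly observable graph. Their stochastic bound is $\mathcal R=O(\alpha\ln^3T/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest gap. It degrades to $O(\mathcal R+\sqrt{C\mathcal R})$ under corruption of total size $C$. Dann et al. (2023) and Ito et al. (2024) improved the logarithmic factors.

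These guarantees have three limitations. They ignore the variances, so they are pessimistic when losses are nearly deterministic or describe rare events. They charge the smallest gap to $\alpha$ arms, even if only one arm is nearly optimal. Finally, they hold only in expectation against a fixed comparator. We address all three.

### 1.1 Contributions of this study

Let $i^*$ be the optimal arm, and define
$$\chi_i=1+\frac{\sigma_i^2}{\Delta_i}\quad(i\ne i^*),\qquad \chi_{i^*}=1+\frac{\sigma_{i^*}^2}{\Delta_{\min}}.$$
For nonnegative vertex weights $f$, let $\alpha(f)$ be the largest weight of an independent set. Our complexity measure is
$$\kappa=\chi_{i^*}+\sum_{n\ge0}\alpha(\chi\mathbf 1_{V_n}),\qquad V_n=\{i:2^{-n-1}<\Delta_i\le2^{-n}\}.\tag{1}$$
For symmetric graphs we use the smaller value $\kappa=\alpha(\chi)$. Summing a geometric series gives
$$\kappa=O\Big(\frac{\alpha\max_i\sigma_i^2}{\Delta_{\min}}+\alpha\ln\frac{\mathrm e}{\Delta_{\min}}\Big)=O\Big(\frac{\alpha}{\Delta_{\min}}\Big).$$

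**Theorem 1 (bounds in expectation, informal).** *For every strongly observable graph, one algorithm has regret $O(\sqrt{\alpha T\ln^2K})$ in adversarial environments and*
$$O\Big(\kappa\ln^2K\ln T+\sqrt{C\kappa\ln^2K\ln T}\Big)$$
*in stochastic environments with corruption $C\ge0$. For symmetric graphs, $\ln^2K$ improves to $\ln K$.*

**Theorem 2 (bounds with high probability, informal).** *With a larger parameter, the same algorithm satisfies these bounds for the realized regret with probability $1-\rho$, against adaptive adversaries. The factor $\ln^2K$ becomes $\ln(KT/\rho)\ln(K\ln T)$, or $\ln(KT/\rho)$ for symmetric graphs.*

The algorithm does not need $\alpha$, the gaps, the variances or $C$.

**Table 1.** Orders of regret for $T\ge K$ and $\rho=1/T$.

| graph | reference | adversarial | stochastic | corruption | high prob. |
|---|---|---|---|---|---|
| general | Ito et al. (2022a) | $\sqrt{\alpha T\ln^3T}$ | $\frac{\alpha}{\Delta_{\min}}\ln^3T$ | yes | no |
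| | Dann et al. (2023) | $\sqrt{\alpha T}\ln K$ | $\frac{\alpha}{\Delta_{\min}}\ln^2K\ln T$ | yes | no |
| | **Theorem 1** | $\sqrt{\alpha T}\ln K$ | $\kappa\ln^2K\ln T$ | yes | no |
| | **Theorem 2** | $\sqrt{\alpha T\ln T\ln(K\ln T)}$ | $\kappa\ln^2T\ln(K\ln T)$ | yes | yes |
| symmetric | Rouyer et al. (2022), with self-loops | $\sqrt{\alpha T\ln K}$ | $\alpha(1/\Delta)\ln^2T$ | no | no |
| | Ito et al. (2024) | $\sqrt{\alpha T\ln\frac{\mathrm eK}{\alpha}}$ | $\frac{\alpha}{\Delta_{\min}}\ln\frac{\mathrm eK}{\alpha}\ln T$ | yes | no |
| | **Theorem 1** | $\sqrt{\alpha T\ln K}$ | $\alpha(\chi)\ln K\ln T$ | yes | no |
| | **Theorem 2** | $\sqrt{\alpha T\ln T}$ | $\alpha(\chi)\ln^2T$ | yes | yes |

Theorem 1 is never worse in order than the bounds of Dann et al. (2023), and it can be far better:

- If $\sigma_i^2=O(\Delta_i+\Delta_{\min})$ for all $i$, then $\alpha/\Delta_{\min}$ is replaced by $\alpha\ln(\mathrm e/\Delta_{\min})$.
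- If one suboptimal arm has a small gap and the others have constant gaps, it is replaced by $\alpha+1/\Delta_{\min}$.

Section 6 shows that Theorem 1 is tight up to $\ln^2K$ on a family of directed graphs. The factor $\ln^2T$ in Theorem 2 cannot be lowered to $\ln^\beta T$ with $\beta<2$. Indeed, Auer and Chiang (2016, Theorem 2) show that a two-armed bandit algorithm with such a stochastic bound suffers expected realized regret $\Omega(T^a)$, for any $a<1$, against some adaptive adversary.

**Remark 1.** We assume a known horizon and, for the gap-dependent bounds, a unique optimal arm, as Ito et al. (2022a) do. Their second theorem, on weakly observable graphs, is not addressed here. Appendix B compares the results in detail.

### 1.2 Techniques employed in this study

The algorithm guesses a regret budget $B$ and doubles it when a bound on the estimated regret exceeds $10B$. It then suffices to show that a large enough budget is unlikely to be exhausted.

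For a fixed budget we run follow-the-regularized-leader (FTRL) in dual form. Each arm has a *slack* $S_i$, which determines its learning rate and exploration rate. It also has a nondecreasing *width* $W_i$, which dominates both its past slacks and its accumulated estimation noise. Without corruption, either the noise or the slack of arm $i$ must reach order $t\Delta_i$. The width therefore grows linearly in both cases, and neither gaps nor variances have to be estimated. For a larger parameter value, the slack also dominates the noise, which gives the high-probability bounds.

## 2 Related work

BOBW algorithms originate with Bubeck and Slivkins (2012), whose bandit guarantees hold with high probability. Variance-dependent bounds for stochastic bandits are due to Audibert et al. (2009). Ito et al. (2022b) made them adversarially robust, and Li et al. (2026) treat Markov decision processes. For feedback graphs, Rouyer et al. (2022) obtained individual-gap BOBW bounds in terms of the bidirected subgraph. In the adversarial setting, Luo et al. (2023) proved high-probability bounds and Zhang et al. (2026) proved small-loss bounds. We know of no earlier variance-dependent BOBW bound in terms of independent sets.

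Several of our ingredients come from earlier work:

- Tsallis entropy with exponent near one was used for graphs by Zimmert and Lattimore (2019) and Dann et al. (2023). A weak logarithmic barrier appears in Bubeck et al. (2018), and arm-dependent learning rates in Jin et al. (2023).
- Centering estimators with stored samples follows Hazan and Kale (2011).
- Favoring arms with noisy estimates goes back to Exp3.P (Auer et al., 2002). Auer and Chiang (2016) use accumulated negative regret as slack.
- Our exploration rule for symmetric graphs is essentially that of Rouyer et al. (2022). For directed graphs we iterate a standard fractional domination argument (see Harutyunyan et al., 2018).
- Charging terms to the regret itself is the self-bounding technique (see Zimmert and Seldin, 2021).

## 3 Problem setting and known results

Let $G=(V,E)$ with $V=[K]$ and $K\ge2$, and write $N^{\rm in}(i)$ and $N^{\rm out}(i)$ for the neighborhoods of $i$. Let $V_\circ$ be the set of vertices with self-loops, and $V_\times=V\setminus V_\circ$. We assume *strong observability*: $N^{\rm in}(j)=V\setminus\{j\}$ for all $j\in V_\times$. Distinct vertices are *adjacent* if an edge joins them in either direction, and an *independent set* has no adjacent pair. We call $G$ *symmetric* if all edges within $V_\circ$ go both ways. For a vector $x$ and $Z\subseteq V$, put $x(Z)=\sum_{i\in Z}x_i$.

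In round $t$, the environment picks $\ell_t\in[0,1]^V$. The player picks $I_t$ and observes $\ell_t$ on $N^{\rm out}(I_t)$. Given the full history before round $t$, the vector $\ell_t$ is independent of the player's randomization in that round. We write $\mathbf E_t$ for expectation given this history. The regret and the realized regret are
$$R_T=\max_i\mathbf E\sum_{t=1}^T(\ell_t(I_t)-\ell_t(i)),\qquad \mathrm{Reg}_T=\max_i\sum_{t=1}^T(\ell_t(I_t)-\ell_t(i)).$$

**Definition 1 (gap regime).** Let $\mu,\sigma\in[0,1]^V$, where $\mu$ has a unique minimizer $i^*$. Put $\Delta_i=\mu_i-\mu_{i^*}$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. The environment is in the *gap regime* with corruption $C=\sum_tc_t$ if the $c_t\ge0$ are predictable and, for all $t$ and $i$,
$$\Delta_i-c_t\le\mathbf E_t[\ell_t(i)-\ell_t(i^*)]\le\Delta_i+\sigma_i^2+c_t,\tag{2}$$
$$\mathbf E_t(\ell_t(i)-\mu_i)^2\le\sigma_i^2+c_t.\tag{3}$$

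I.i.d. vectors $\ell_t'$ with means $\mu_i$ and variances $\sigma_i^2$ satisfy this with $C=0$. If an adversary sees $\ell'_t$ and replaces it by $\ell_t$, the conditions hold with $c_t=2\mathbf E_t\|\ell_t-\ell'_t\|_\infty$. For $\sigma\equiv1$, only the left inequality of (2) is a restriction, which gives the corrupted regime of Dann et al. (2023).

The algorithm has one integer parameter $k\ge\max\{32,\ln K\}$. We put
$$L=\ln(\mathrm eT),\qquad\tau=\min\{k,\ln(\mathrm eKL)\},\qquad H_0=k\tau\alpha,\qquad H=k\tau\kappa.$$
For symmetric graphs we instead take $\tau=1$ and $\kappa=\alpha(\chi)$. The symbol $\lesssim$ hides absolute constants.

In both cases $\kappa\ge\alpha$ and $\kappa\ge\max_i\chi_i$. Hence (3) implies
$$\mathbf E_t(\ell_t(i)-\ell_t(i^*))^2\le6(\kappa\Delta_i+c_t),\tag{4}$$
since for $i\neq i^*$ the left side is at most $3(\sigma_i^2+\Delta_i^2+\sigma_{i^*}^2+2c_t)$.

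We use Ville's inequality: a nonnegative supermartingale started at $a$ ever reaches $b$ with probability at most $a/b$. Let $X_t$ be bounded and adapted, and let $\eta>0$ satisfy $\eta X_t\le1$. Since $\mathrm e^u\le1+u+u^2$ for $u\le1$, Ville's inequality shows that, with probability at least $1-\mathrm e^{-k}$,
$$\sum_{s\le t}X_s\le\frac k\eta+\sum_{s\le t}\big(\mathbf E_sX_s+\eta\,\mathbf E_sX_s^2\big)\quad\text{for all }t.\tag{5}$$

## 4 Preliminary

This section describes one round. Its inputs are a distribution $q$ with positive entries, target observation rates $\xi\in(0,1]^V$, and predictions $m\in[0,1]^V$. When the round is clear we drop $t$ and write arms as subscripts.

**Exploration.** Start from $x=0$ and $Z=\{i\in V_\circ:q_i<\xi_i\}$.

- For a general graph, repeat the following until $Z$ is empty. Find a distribution $\pi$ on $Z$ with $\pi(N^{\rm in}(i))\ge\pi(N^{\rm out}(i))$ for all $i\in Z$. One exists because a skew-symmetric matrix game has value zero. Add to $x$ the largest multiple of $\pi$ that keeps $x(N^{\rm in}(i))\le\xi_i$ on $Z$. Remove from $Z$ the vertices at which equality holds.
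- For a symmetric graph, scan $Z$ in decreasing order of $\xi_i$. Set $x_i=\xi_i$ unless an adjacent vertex already has positive mass.

Finally, for each of the two arms with the largest $\xi_i$, raise $x_i$ to $\xi_i$ if $q_i<\xi_i$. Note that $x_i>0$ implies $q_i<\xi_i$.

**Sampling and estimation.** Provided $x(V)\le1$, draw $I\sim p=(q+x)/(1+x(V))$. Thus $q\le2p$ and $x\le2p$. With $P_i=p(N^{\rm in}(i))$, define
$$\delta_i=(\ell_i-m_i)\Big(\frac{\mathbf 1[i\in N^{\rm out}(I)]}{P_i}-1\Big),\qquad y_i=\ell_i+\delta_i-\ell_I-\sum_{j\in V_\times}\delta_j.\tag{6}$$
The player can compute $y$. Each $\ell_i+\delta_i$ is observable, and so is $\delta_j$ for $j\in V_\times\setminus\{I\}$. If $I\in V_\circ$ then $\ell_I$ is observed, and otherwise $\ell_I+\delta_I=m_I$.

Let $A_i$ be the smallest of the numbers $1$, $P_j$ for $j\in V_\times\setminus\{i\}$, and $P_i$ if $i\in V_\circ$. Put $\omega_i=(\mathbf E_ty_i^2)^{1/2}$ and $v_i=\mathbf E_t(\ell_i-m_i)^2$.

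**Lemma 1.** *We have $A_i\ge\max\{p_i,\xi_i/2\}$ and $P_i\ge\min_j\xi_j/2$. Moreover, $\mathbf E_ty_i=\mathbf E_t[\ell_i-\ell_I]$, $|y_i|\le4/A_i$, and*
$$\omega_i^2\lesssim\mathbf E_t(\ell_i-\ell_I)^2+\mathbf 1[i\in V_\circ]\frac{1-P_i}{P_i}v_i+\sum_{j\in V_\times\setminus\{i\}}\frac{p_jv_j}{1-p_j}\lesssim\frac1{A_i}.\tag{7}$$

The next lemma contains the graph theory that we need. Let $\varphi(u)=\min\{u^{1/(k+1)},KLu\}$.

**Lemma 2.** *Let $(a,b)$ be $(x,\xi)$ or $(p,A)$. For all positive $\theta,\theta_0,\theta_1,\dots$:*

(i) $\displaystyle\sum_{i:b_i\le\theta}a_i\le4\theta\alpha$;

(ii) $\displaystyle\sum_i\frac{p_i}{A_i}\varphi(A_i)+\Big(\sum_i\frac{p_i}{\sqrt{A_i}}\Big)^2\lesssim\tau\alpha$;

(iii) $\displaystyle\sum_n\sum_{i\in V_n:\,b_i\le\theta_n}\chi_i\frac{a_i}{b_i}\varphi(b_i/\theta_n)\lesssim\tau\kappa$;

(iv) $\displaystyle\Big(\sum_{i\ne i^*}\frac{p_i\sigma_i}{\sqrt{A_i}}\Big)^2\lesssim\tau\kappa\langle p,\Delta\rangle$.

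The lemmas are proved in Appendix A.

## 5 Strongly observable case

The algorithm runs phases with budgets $B=16k,32k,64k,\dots$. A phase with $B>T$ plays arbitrarily until the horizon. Any other phase discards all past data, numbers its rounds $t=1,2,\dots$, and sets
$$\nu=\frac B{KL},\qquad W_0=B(KL)^{1/k},\qquad Y_0(i)=0,\qquad U_1(i)=W_0.$$
Round $t$ proceeds as follows.

1. Find the unique $\lambda_t<\min_iY_{t-1}(i)$ for which $q_t$ sums to one, where
$$S_t(i)=Y_{t-1}(i)-\lambda_t,\quad W_t(i)=\max\{U_t(i),S_t(i)\},\quad q_t(i)=\frac{\nu}{S_t(i)}\Big(\frac{W_t(i)}{S_t(i)}\Big)^k.\tag{8}$$
2. Set $\xi_t(i)=16k/\min\{S_t(i),t+B\}$ and compute $x_t$ as in Section 4.
3. If $\lambda_t<-10B$ or $x_t(V)>1$, *abort*: start the next phase without playing.
4. Let $m_t(i)$ be a median of the last $k$ values recorded for arm $i$, or $0$ if there are fewer than $k$. Play $I_t\sim p_t$ and compute $y_t$ by (6).
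5. Set $Y_t=Y_{t-1}+y_t$ and $U_{t+1}(i)=\sqrt{W_t(i)^2+ky_t(i)^2}$.
6. Record each observed loss $\ell_t(i)$ with probability $8k/((t+B)P_t(i))$.

The sum in step 1 increases continuously from $0$ to $\infty$ with $\lambda_t$. The probability in step 6 is at most one by Lemma 1. A round requires one scalar root search and at most $K$ linear programs.

**Theorem 3.** *Let $G$ be strongly observable and $k\ge\max\{32,\ln K\}$.*

(a) *In every environment, $R_T\lesssim\sqrt{H_0T}$. In the gap regime, $R_T\lesssim HL+\sqrt{HL\,\mathbf E[C]}$.*

(b) *There is an absolute constant $\gamma'$ such that, if $\rho\in(0,1)$ and $k\ge\gamma'\ln(KT/\rho)$, each of the following holds with probability at least $1-\rho$. In every environment, $\mathrm{Reg}_T\lesssim\sqrt{H_0T}$. In the gap regime, $\mathrm{Reg}_T\lesssim HL+\sqrt{HLC}$.*

The smallest admissible values of $k$ give Theorems 1 and 2. The rest of this section proves Theorem 3.

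Until the final proof, we fix a phase with $B\le T$ and condition on the history at its start. Sums over $t$ run over its played rounds. We let $\gamma\ge1000$ be a sufficiently large absolute constant. Constants hidden in the lemmas and propositions do not depend on $\gamma$.

By (8), $q_i=(W_i/W_0)^k(B/S_i)^{k+1}$ and $q_i\ge\nu/S_i$. Therefore
$$\frac B{S_i}\le\varphi(q_i)\le1,\qquad\frac w{S_i}\le\min\Big\{\frac{q_iw}\nu,\Big(\frac{q_iw}\nu\Big)^{\frac1{k+1}}\Big\}\quad\text{for }0<w\le W_i.\tag{9}$$
In particular $\xi_i\le 16k/B\le1$, and Lemma 2(i) gives $x(V)\le64k\alpha/B$. In a played round, Lemma 1 and the identity $Y_t=\lambda_t+S_t+y_t$ give
$$A_t(i)\ge\frac kT,\qquad|y_t(i)|\le\frac{\min\{S_t(i),t+B\}}{2k},\qquad Y_t(i)\ge-10B+\frac{S_t(i)}2.\tag{10}$$

We first identify what can cause an abort.

**Lemma 3.** *Let $\zeta_t=-\langle q_t,y_t\rangle+4\sum_ikq_t(i)y_t(i)^2/S_t(i)$. If $\lambda_t<-10B$, then $\sum_{s<t}\zeta_s>2B$.*

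**Proposition 1.** *Suppose $B\ge\gamma\min\{k\alpha L,\sqrt{H_0T}\}$. Outside an event of probability at most $\mathrm e^{-k}$, an abort implies $\sum_t\Lambda_t>B$, where*
$$\Lambda_t=\mathbf E_t\langle x,y\rangle+8\sum_i\frac{kp_i\omega_i^2}{S_i}+\frac{36k}B\Big(\sum_ip_i\omega_i\Big)^2.$$

*Proof.* Since $B\le T$, the hypothesis gives $B\ge\gamma k\alpha$. Thus $x(V)\le1$ always, and an abort requires $\lambda_t<-10B$.

By (10) and Lemma 1,
$$|\zeta_t|\le3\sum_iq_i|y_i|\le6\sum_ip_i|y_i|\le24\sum_i\frac{p_i}{A_i}.$$
Grouping the $A_i\in[k/T,1]$ dyadically and using Lemma 2(i) gives $\sum_ip_i/A_i\lesssim\alpha L$. Lemma 2(ii) gives $\sum_ip_i/A_i\le\sqrt{T/k}\sum_ip_i/\sqrt{A_i}\lesssim\sqrt{H_0T}/k$. Hence $|\zeta_t|\le B/k$ for large $\gamma$.

Since $\mathbf E_t\langle p,y\rangle=0$, we have $-\mathbf E_t\langle q,y\rangle=\mathbf E_t\langle x,y\rangle$. Minkowski's inequality gives $\mathbf E_t\zeta_t^2\le36(\sum_ip_i\omega_i)^2$. Therefore $\mathbf E_t\zeta_t+\frac kB\mathbf E_t\zeta_t^2\le\Lambda_t$. The claim follows from Lemma 3 and (5) with $\eta=k/B$. ∎

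The widths control the estimation noise $M_t(i)=\sum_{s\le t}(y_s(i)-\mathbf E_sy_s(i))$.

**Lemma 4.** *For fixed $i$ and $w,z>0$,*
$$\Pr\big[\exists t:\ U_{t+1}(i)\le w,\ |M_t(i)|\ge zw\big]\le2\exp\big(-k\min\{z,z^2\}/4\big).$$

Now consider the gap regime with $B\ge\gamma^2HL$. Set
$$D=\frac{B^2}{\gamma^2HL}\ge B,\qquad\varepsilon=\frac{\gamma HL}B\le\frac1\gamma,\qquad g_t=\langle p_t,\Delta\rangle.$$
Then $\varepsilon D=HL/\varepsilon=B/\gamma$. By (2), $\mathbf E_ty_t(i^*)\le c_t-g_t$. Together with (10), this yields
$$M_t(i^*)\ge\sum_{s\le t}g_s-11D\qquad\text{whenever }\sum_{s\le t}c_s\le D.\tag{11}$$

Call a played round $t$ *regular* if $\sum_{s\le t}c_s\le D$ and $M_s(i^*)\le100D$ for all $s<t$. Regularity is predictable, and the regular rounds form an initial segment of the phase. By (11), the sum of $g_t$ over them is at most $112D$.

For each integer $0\le l\le\log_2T$, let $\Gamma_l$ be the least $z\ge1$ such that all arms and all regular $t\in[2^l,2^{l+1})$ satisfy
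$$W_t(i)\ge\frac{\varepsilon t\Delta_i}z,\qquad(m_t(i)-\mu_i)^2\le z^2\Big(\sigma_i^2+\frac D{2^l}\Big).\tag{12}$$
Controlling these variables on average, rather than uniformly, is what allows $k$ to be independent of $T$.

**Lemma 5.** *With probability at least $1-3\mathrm e^{-k}$, we have $\sum_l\Gamma_l^7\lesssim L$.*

**Proposition 2.**

(a) *If $B\ge\gamma\sqrt{H_0T}$, then $\Pr[\text{abort}]\le\mathrm e^{-k}$.*

(b) *In the gap regime with $B\ge\gamma^2HL$,*
$$\Pr\big[\text{abort},\ C\le D,\ \max_tM_t(i^*)\le100D\big]\le4\mathrm e^{-k}.$$

*Proof.* Proposition 1 applies in both cases. By (9), the inequality $q_i\le2A_i$ and Lemma 2,
$$x(V)+\sum_i\frac{kp_i}{S_iA_i}+\frac kB\Big(\sum_i\frac{p_i}{\sqrt{A_i}}\Big)^2\lesssim\frac{H_0}B.\tag{13}$$
With (7), this gives $\Lambda_t\lesssim H_0/B$. In case (a) we get $\sum_t\Lambda_t\lesssim B/\gamma^2$, which proves the claim.

For (b), fix a regular round $t\in[2^l,2^{l+1})$. Write $\Gamma=\Gamma_l$, $g=g_t$ and $h=c_t+\Gamma^2D/t$. We will show that
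$$\Lambda_t\lesssim\frac HB(\Gamma^2g+h)+\varepsilon g+\frac{\Gamma^7H}{\varepsilon t}.\tag{14}$$

*Step 1: using the widths.* Let $0<d\le\Delta_i$ and $b\ge q_i/2$. Put $\theta'=H/(\varepsilon^2td)$ and $\theta=\Gamma^4\theta'$. We claim that
$$\frac{\Gamma^2kd}{S_ib}\le\frac{\mathrm e\,\varepsilon d}\kappa+\frac{\mathrm e\,\Gamma^7k}{\varepsilon t}\cdot\frac{\varphi(b/\theta)}b\,\mathbf 1[b\le\theta].\tag{15}$$
By (12), $w=\varepsilon td/\Gamma$ is at most $W_i$. Since $\nu\ge H/(\varepsilon K)$, we have $q_iw/\nu\le2Kb/\theta'$. As $(2K)^{1/(k+1)}\le\mathrm e$, (9) gives $w/S_i\le\mathrm e\,\varphi(b/\theta')$. The left side of (15) is therefore at most
$$\frac{\mathrm e\,\Gamma^3k}{\varepsilon t}\cdot\frac{\varphi(b/\theta')}b.$$
If $b>\theta$, then $\varphi(b/\theta')/b\le(b/\theta')^{-3/4}/\theta'\le\Gamma^{-3}/\theta'$. This gives the first term of (15), because $H\ge k\kappa$. If $b\le\theta$, then $\varphi(b/\theta')\le\Gamma^4\varphi(b/\theta)$, which gives the second.

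Let $(a,b)$ be $(p,A)$ or $(x,\xi)$. In both cases $a\le2p$, and $b_i\ge q_i/2$ whenever $a_i>0$. Apply (15) with $d=2^{-n-1}$ to $i\in V_n$, multiply by $2a_i\chi_i$, and sum using Lemma 2(iii). This gives
$$\Gamma^2\sum_{i\ne i^*}\frac{a_i}{b_i}\frac{k\chi_i\Delta_i}{S_i}\lesssim\varepsilon g+\frac{\Gamma^7H}{\varepsilon t}.\tag{16}$$
Next apply (15) with $d=\Delta_{\min}$ and $b=1-p_{i^*}$, and multiply by $p_i\chi_{i^*}$. This gives
$$\Gamma^2\sum_{i\ne i^*}\frac{p_i}{1-p_{i^*}}\frac{k\sigma_{i^*}^2}{S_i}\lesssim\varepsilon g+\frac{\Gamma^7H}{\varepsilon t}.\tag{17}$$

*Step 2: the exploration term.* By (2),
$$\mathbf E_t\langle x,y\rangle\le\sum_{i\ne i^*}x_i\chi_i\Delta_i+2c_t\,x(V).$$
Arms with $S_i\le t+B$ have $x_i=16kx_i/(\xi_iS_i)$ and are covered by (16). The other arms have $\xi_i\le16k/t$, so their total mass is at most $64k\alpha/t\lesssim Hh/B$ by Lemma 2(i). Since $\chi_i\Delta_i\le2$ and $c_t\,x(V)\lesssim Hh/B$, the first term of $\Lambda_t$ obeys (14).

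*Step 3: the second moments.* By (3) and (12), $v_j\le4\Gamma^2\sigma_j^2+4h$. Thus (7) gives
$$\omega_i^2\lesssim u_i+\frac h{A_i}+\mathbf 1[i\ne i^*]\frac{\Gamma^2\sigma_i^2}{A_i}+\mathbf 1[i\ne i^*]\frac{\Gamma^2\sigma_{i^*}^2}{1-p_{i^*}},\tag{18}$$
where
$$u_i=\mathbf E_t(\ell_i-\ell_I)^2+\mathbf 1[i=i^*]\,\Gamma^2\sigma_{i^*}^2\frac{1-p_{i^*}}{p_{i^*}}+\Gamma^2\sum_{j\notin\{i,i^*\}}\frac{p_j\sigma_j^2}{1-p_j}.$$
Both $\sigma_{i^*}^2(1-p_{i^*})$ and $\sum_{j\ne i^*}p_j\sigma_j^2$ are at most $\kappa g$. Together with (4), this shows that $\sum_ip_iu_i\lesssim\Gamma^2\kappa g+c_t$.

In $\sum_ikp_i\omega_i^2/S_i$, bound the four terms of (18) using $S_i\ge B$, (13), (16) and (17), respectively. Each obeys (14).

In $(\sum_ip_i\omega_i)^2$, first split the square root of (18) into four terms. Bound them using Jensen's inequality, Lemma 2(ii), Lemma 2(iv) and direct summation, respectively. We obtain
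$$\Big(\sum_ip_i\omega_i\Big)^2\lesssim(\Gamma^2\kappa g+c_t)+\tau\alpha h+\Gamma^2\tau\kappa g+\Gamma^2\sigma_{i^*}^2(1-p_{i^*})\lesssim\tau\kappa(\Gamma^2g+h).$$
This proves (14).

*Step 4: summation.* On the event in (b), all played rounds are regular. On the event of Lemma 5, both $\max_l\Gamma_l^2$ and $\sum_t\Gamma^7/t$ are $O(L)$. On the intersection of these events,
$$\sum_t\Lambda_t\lesssim\frac{HLD}B+\varepsilon D+\frac{HL}\varepsilon\le\frac{3B}\gamma.$$
So $\sum_t\Lambda_t\le B$ for large $\gamma$, and Proposition 1 completes the proof. ∎

*Proof of Theorem 3.* Let $B_r=16k2^r$. For the bounds in arbitrary environments, put $B^*=\gamma\sqrt{H_0T}$. For the gap regime, put $B^*=\max\{\gamma^2HL,\gamma\sqrt{HLC}\}$, so that $B\ge B^*$ implies $C\le D$. It suffices to prove $R_T\lesssim k+\mathbf EB^*$ and $\mathrm{Reg}_T\lesssim k+B^*$. The term $k$ is absorbed because $k\le HL$, both regrets are at most $T$, and $\min\{k,T\}\le\sqrt{H_0T}$.

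**(a)** By Lemma 1, the expected regret against arm $i$ in a phase is minus the expected final value of $Y_t(i)$. By (10), it is at most $10B$. The same bound is trivial when $B>T$. Let $a_r$ be the probability that phase $r$ starts. Then $R_T\le10\Sigma$, where $\Sigma=\sum_rB_ra_r$ is a finite sum.

In the gap regime with $B\ge\gamma^2HL$, stop $M_t(i^*)+11D$ before the corruption within the phase exceeds $D$. By (11) this is a nonnegative martingale. Ville's inequality gives
$$\Pr[C\le D,\ \max_tM_t(i^*)>100D]\le\frac{11}{111}.$$
In both regimes, Proposition 2 now yields $a_{r+1}\le a_r/8+\Pr[B_r<B^*]$. Multiplying by $B_{r+1}=2B_r$ and summing gives $\Sigma\le16k+\Sigma/4+4\mathbf EB^*$, which proves (a).

**(b)** In played rounds, (10) gives $S_t(i)\le T^2+10B\le11T^2B$. By (8), $W_t(i)/S_t(i)\le(11KLT^2)^{1/k}$. Also $U_{t+1}(i)^2\le(1+\frac1{4k})W_t(i)^2$. For large $\gamma'$, it follows that $W_0\le U_{t+1}(i)\le2S_t(i)$.

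Apply Lemma 4 with $z=1/16$ to every phase, every arm, and the $O(L)$ values $w=2^jW_0$ that cover this range. Outside an event of probability $O(KL^2\mathrm e^{-k/1024})$, all played rounds satisfy
$$|M_t(i)|\le\frac{U_{t+1}(i)}8\le\frac{S_t(i)}4\le\frac{Y_t(i)+10B}2.\tag{19}$$

This has two consequences. First, $\sum_{s\le t}\mathbf E_sy_s(i)=Y_t(i)-M_t(i)\ge-10B$. Second, suppose that $B\ge B^*$ in the gap regime. Then $Y_t(i^*)\le M_t(i^*)+D$, so (19) gives $M_t(i^*)\le11D$.

By Proposition 2, outside a further event of probability $O(L\mathrm e^{-k})$, no phase with $B_r\ge B^*$ aborts. Let $B$ now denote the smallest such budget, so that $B\le16k+2B^*$. Summing over the phases gives
$$\bar R_i:=\sum_{t=1}^T\mathbf E_tX_t(i)\le20B\quad\text{for all }i,\qquad\text{where }X_t(i)=\ell_t(I_t)-\ell_t(i).$$

If $B>T$, there is nothing left to prove. Otherwise, apply (5) to every arm and every $\eta=k/B_r$ with $B_r\le T$. Outside an event of probability $O(KL\mathrm e^{-k})$,
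$$\sum_tX_t(i)\le\bar R_i+B+\frac kB\sum_t\mathbf E_tX_t(i)^2.$$
If $B^*=\gamma\sqrt{H_0T}$, the last term is at most $kT/B\le B$. In the gap regime, (2) gives $\sum_tg_t\le20B+C$ and $T\Delta_i\le20B-\bar R_i+C$. Then (4) gives
$$\sum_t\mathbf E_tX_t(i)^2\le12\kappa(20B+4C)+12\kappa(20B-\bar R_i).$$
Since $k\kappa\le B/\gamma^2$ and $k\kappa C\le B^2/\gamma^2$, multiplying by $k/B$ gives at most $B+(20B-\bar R_i)$. In either case, $\mathrm{Reg}_T\le22B$. For large $\gamma'$, the failure probabilities sum to at most $\rho$. ∎

**Remark 2.** Theorem 3 also gives a data-dependent adversarial bound. For every $\mu\in[0,1]^V$,
$$R_T=\tilde O\Big(\alpha+\sqrt{\alpha\,\mathbf E\textstyle\sum_t\|\ell_t-\mu\|_\infty}\Big).$$
To see this, let $i^*$ minimize $\mu$, and view the losses as a corruption of the constant vector $(1-\frac1T)\mu+\frac1T\mathbf 1_{V\setminus\{i^*\}}$. Then $\sigma=0$ and $\Delta_{\min}\ge1/T$, so $\kappa\lesssim\alpha L$.

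## 6 Lower bound

Take $V=\{0\}\cup([\alpha]\times[N])$. Every vertex, including $0$, has an edge to $0$. In addition, $(a,n)$ has an edge to $(a,n')$ for every $n'\ge n$. This graph is strongly observable and has independence number $\alpha$.

Arm $0$ has loss $1/2$. Arm $i=(a,n)$ has loss $1/2+\Delta_i\pm\sigma_i$ with independent fair signs, where $\Delta_i=2^{-n-2}$ and $\sigma_i\in[0,1/4]$ is arbitrary. Then (1) gives $\kappa=1+\sum_{i\ne0}\chi_i$.

**Theorem 4.** *Suppose an algorithm for this graph has $R_T=o(T^\beta)$ for all $\beta>0$ on every i.i.d. instance. On the instance above, $\liminf_{T\to\infty}R_T/\ln T\ge(\kappa-1)/48$.*

For $\sigma=0$ this lower bound is $\alpha N/48$, whereas $\alpha(\chi)=\alpha$. So on directed graphs the sum over gap levels in (1) cannot be replaced by $\alpha(\chi)$.

*Proof.* We use the standard change of measure. Fix $i=(a,n)$. We alter only its distribution, lowering its mean to at most $1/2-\Delta_i$. Let $d_i$ be the KL divergence of the original distribution relative to the new one.

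- If $\sigma_i^2\ge2\Delta_i$, raise the probability of the minus sign by $\Delta_i/\sigma_i\le1/4$. Then $d_i\le3\Delta_i^2/\sigma_i^2$ and $\chi_i\le1.5\,\sigma_i^2/\Delta_i$.
- Otherwise, mix in a point mass at $0$ with weight $4\Delta_i\le1/2$. Then $d_i\le8\Delta_i$ and $\chi_i\le3$.

In both cases $d_i\le24\Delta_i/\chi_i$.

Let $T_j$ be the expected number of plays of arm $j$ in the original instance. Arm $i$ is observed $O_i=\sum_{n'\le n}T_{(a,n')}$ times in expectation, so the two laws of the player's observations have divergence $d_iO_i$. The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12\mathrm e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Take $F$ to be the event that arm $0$ is played at most $T/2$ times. The regrets on the two instances then sum to at least $\frac14T\Delta_{\min}\mathrm e^{-d_iO_i}$.

It follows that $\Delta_iO_i\ge(1-o(1))\chi_i\ln T/24$. Since the gaps decrease geometrically in $n$, we have $\sum_i\Delta_iO_i\le2\sum_i\Delta_iT_i=2R_T$. ∎

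## A Omitted proofs

### A.1 Proof of Lemma 1

The exploration rule ensures $(q+x)(N^{\rm in}(i))\ge\xi_i$ for $i\in V_\circ$, so $P_i\ge\max\{p_i,\xi_i/2\}$ for these arms. Now let $j\in V_\times$ and $i\ne j$. One of the two arms with the largest targets is some $i'\ne j$ with $\xi_{i'}\ge\xi_i$, and it satisfies $q_{i'}+x_{i'}\ge\xi_{i'}$. Hence $P_j=1-p_j\ge\max\{p_i,\xi_i/2\}$. This proves the bounds on $A$ and $P$.

Given $\ell$, each $\delta_j$ has mean zero, which gives the formula for $\mathbf E_ty_i$. Rewrite (6) as
$$y_i=\ell_i-\ell_I+\mathbf 1[i\in V_\circ]\delta_i-\sum_{j\in V_\times\setminus\{i\}}\delta_j.$$
We have $|\delta_i|\le1/P_i$ and $\mathbf E_t\delta_i^2=v_i(1-P_i)/P_i$. For $j\in V_\times$,
$$\delta_j=(\ell_j-m_j)\Big(p_j\frac{\mathbf 1[I\ne j]}{P_j}-\mathbf 1[I=j]\Big).$$
Thus $|y_i|\le2+2/A_i\le4/A_i$. With sums over $j\in V_\times\setminus\{i\}$, Jensen's inequality gives
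$$\mathbf E_t\Big(\sum_j\delta_j\Big)^2\le2\sum_j\frac{p_jv_j}{P_j}+2\sum_jp_jv_j.$$
This proves the first inequality of (7). The second follows from $v_j\le1$. ∎

### A.2 Proof of Lemma 2

Let $f\ge0$ be vertex weights, and let $J$ maximize $p_i$. Every $j\in V_\times\setminus\{J\}$ has $P_j\ge1/2$.

**Symmetric graphs.** We show that $\sum_if_ia_i/b_i\le4\alpha(f)$. All four claims follow from this, the Cauchy–Schwarz inequality, and $\varphi\le1$ on $[0,1]$.

For $(x,\xi)$, we have $x\le\xi$, and the support of $x$ is an independent set together with at most two more vertices.

For $(p,A)$, give the vertices independent exponential clocks with rates $p_i$. The vertices $i\in V_\circ$ that ring first within $N^{\rm in}(i)$ form an independent set, which contains $i$ with probability $p_i/P_i$. So $\sum_{i\in V_\circ}f_ip_i/P_i\le\alpha(f)$. It remains to use
$$\frac1{A_i}\le\frac{\mathbf 1[i\in V_\circ]}{P_i}+2+\frac{\mathbf 1[i\ne J]}{1-p_J}.$$

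**General graphs.** We first show that
$$\sum_{i:b_i\le\theta}f_ia_i\le4\theta\alpha(f).\tag{20}$$

Suppose a set $Z$ is ordered so that each vertex, together with the earlier vertices adjacent to it, has $a$-mass at most $2\theta$. In this order, assign to each $i$ a measurable subset of $[0,2\theta]$ of measure $a_i$, disjoint from the subsets of its earlier neighbors. The vertices whose subsets contain a given point are independent. Integrating over the point gives $\sum_{i\in Z}f_ia_i\le2\theta\alpha(f)$.

For $(x,\xi)$, consider $x$ before the final step, and order the vertices by removal time. When $i$ is removed, $x(N^{\rm out}(i))\le x(N^{\rm in}(i))=\xi_i$, and the masses of $i$ and of all earlier vertices are already fixed. So the ordering property holds on $\{i:\xi_i\le\theta\}$. The final step adds at most $2\theta\max_if_i$, which proves (20).

For $(p,A)$, (20) is trivial if $\theta\ge1/2$. Otherwise let $Z=\{i\in V_\circ:P_i\le\theta\}$. Every nonempty $Z'\subseteq Z$ satisfies
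$$\sum_{i\in Z'}p_i\,p(N^{\rm out}(i)\cap Z')=\sum_{i\in Z'}p_i\,p(N^{\rm in}(i)\cap Z')\le\theta\,p(Z').$$
Hence some $i\in Z'$ has $p(N^{\rm out}(i)\cap Z')\le\theta$. Placing such a vertex last and recursing gives the required order on $Z$. Any other vertex with $A_i\le\theta$ has $i\ne J$ and $1-p_J\le\theta$. These vertices have total mass at most $\theta$, which proves (20).

Claim (i) is (20) with $f\equiv1$. Next, group the $b_i/\theta$ dyadically. Since $\sum_{n\ge0}\varphi(2^{-n})\lesssim\tau$, (20) gives
$$\sum_{i:b_i\le\theta}f_i\frac{a_i}{b_i}\varphi(b_i/\theta)\lesssim\tau\alpha(f).\tag{21}$$
This implies (iii) and the bound on the first sum in (ii).

Finally, we show that for every nonempty $Z\subseteq V$, with $\theta=p(Z)$,
$$\Big(\sum_{i\in Z}p_i\sqrt{f_i/A_i}\Big)^2\lesssim\tau\theta\,\alpha(f\mathbf 1_Z).\tag{22}$$
The terms with $A_i>\theta$ sum to at most $\sqrt{\theta\max_{i\in Z}f_i}$. For the remaining terms, use Cauchy–Schwarz together with (21) and
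$$\sum_{i\in Z}\frac{p_i}{\varphi(A_i/\theta)}\le\sum_{i\in Z}\frac{p_i}{\varphi(p_i/\theta)}\le\theta\sum_{i\in Z}\Big(\Big(\frac{p_i}\theta\Big)^{\frac k{k+1}}+\frac1{KL}\Big)\le\theta\big(K^{\frac1{k+1}}+1\big)\le4\theta.$$
Taking $Z=V$ and $f\equiv1$ in (22) completes (ii).

For (iv), note that $\sigma_i^2\le2^{-n}\chi_i$ on $V_n$. By (22) and Cauchy–Schwarz,
$$\sum_{i\ne i^*}\frac{p_i\sigma_i}{\sqrt{A_i}}\lesssim\sum_n\sqrt{\tau2^{-n}p(V_n)\,\alpha(\chi\mathbf 1_{V_n})}\le\sqrt{2\tau\kappa\langle p,\Delta\rangle}.\qquad∎$$

### A.3 Proof of Lemma 3

Let $\Phi_t$ be the maximum of
$$F_t(\lambda,W)=\lambda-\nu\sum_i\Big[\frac1k\Big(\frac{W_i}{Y_{t-1}(i)-\lambda}\Big)^k-\ln\frac{W_i}{W_0}\Big]$$
over $\lambda<\min_iY_{t-1}(i)$ and $W\ge U_t$. For fixed $\lambda$, the best $W_i$ is $\max\{U_t(i),Y_{t-1}(i)-\lambda\}$. The resulting function of $\lambda$ has the decreasing derivative $1-\sum_iq_i$, with $q$ as in (8). Hence $\Phi_t=F_t(\lambda_t,W_t)$.

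*Initial value.* Since $K\le\mathrm e^k$,
$$\Phi_1\ge F_1(-\mathrm eB,U_1)=-\mathrm eB-\frac{BK}{k\mathrm e^k}\ge-3B.$$

*One round.* By (10), the point $(\lambda_t,U_{t+1})$ is feasible for $F_{t+1}$. Its logarithmic terms are at least those of $W_t$. Put $u=ky_i/S_i\in[-\frac12,\frac12]$. Using $W_i\ge S_i$ and $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, we get
$$\frac\nu k\Big(\frac{U_{t+1}(i)}{S_i+y_i}\Big)^k=\frac{q_iS_i}k\Big(1+\frac{ky_i^2}{W_i^2}\Big)^{k/2}\Big(1+\frac uk\Big)^{-k}\le\frac{q_iS_i}k\,\mathrm e^{-u+u^2}\le\frac{q_iS_i}k(1-u+4u^2).$$
Summing over $i$ gives $\Phi_{t+1}\ge\Phi_t-\zeta_t$.

*Final value.* Suppose $\lambda_t=-zB$ with $z>10$. By (10), $|Y_{t-1}(i)|\le T^2$, so $S_i/B\le T^2(1+z)$. Also, $q_i\le1$ implies $W_i/W_0\le(S_i/B)^{(k+1)/k}$. Since $\nu K=B/L$,
$$\frac{\Phi_t}B\le-z+\frac{33}{32}\big(2+\ln(1+z)\big)<-5.$$
Therefore $\sum_{s<t}\zeta_s\ge\Phi_1-\Phi_t>2B$. ∎

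### A.4 Proof of Lemma 4

Let $a=\min\{1,z/2\}$ and $\eta=\pm ak/w$. In rounds with $W_t(i)\le w$, (10) gives $|\eta y_t(i)|\le1/2$. Since $\mathrm e^{u-u^2}\le1+u$ for $|u|\le1/2$, the process
$$\exp\Big(\eta M_t(i)-\eta^2\sum_{s\le t}y_s(i)^2\Big),$$
stopped before the first round with $W_t(i)>w$, is a supermartingale.

If $U_{t+1}(i)\le w$, then the process has not been stopped by round $t$, and $k\sum_{s\le t}y_s(i)^2\le w^2$. If also $|M_t(i)|\ge zw$, then for one of the two signs its value is at least $\exp(akz-a^2k)\ge\exp(akz/2)$. Ville's inequality finishes the proof. ∎

### A.5 Proof of Lemma 5

Fix $t_0=2^l$, an arm $i$, and $z\ge100$. We bound the probability that each part of (12) fails.

*Widths.* Suppose the first part fails, and put $w=2\varepsilon t_0\Delta_i/z$. Then $t_0$ is regular and, because widths are nondecreasing, $B\le S_{t_0}(i)\le W_{t_0}(i)<w$. In particular, $t_0\Delta_i\ge B/(2\varepsilon)=\gamma D/2$. By (2), regularity, and $\lambda_{t_0}<Y_{t_0-1}(i^*)$,
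$$w>S_{t_0}(i)\ge Y_{t_0-1}(i)-Y_{t_0-1}(i^*)\ge t_0\Delta_i-102D+M_{t_0-1}(i).$$
Since $\gamma\ge1000$ and $\varepsilon\le1/\gamma$, this gives $-M_{t_0-1}(i)\ge t_0\Delta_i/2\ge4zw$. We also have $U_{t_0}(i)\le w$. By Lemma 4, the probability of this failure is at most $2\mathrm e^{-kz}$.

*Predictions.* The second part is trivial if $t_0\le z^2B$, so assume otherwise. Call a recorded value *bad* if its squared distance from $\mu_i$ exceeds $z^2(\sigma_i^2+D/t_0)$. A failure implies one of two events:

1. All rounds in $[t_0/z,t_0)$ are played, and fewer than $k$ values of arm $i$ are recorded in them.
2. At least $k/2$ bad values are recorded in regular rounds of $[t_0/z,2t_0)$.

Given the history and $\ell_s$, the value $\ell_s(i)$ is recorded with probability exactly $8k/(s+B)$. If $N$ counts events whose conditional probabilities sum to $\Pi$, then $\exp(\beta N-(\mathrm e^\beta-1)\Pi)$ is a supermartingale for every real $\beta$.

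In the first event, $s\ge B$ throughout, so $\Pi\ge\sum_s4k/s\ge4k\ln(z/2)$. Taking $\beta=-1$ bounds its probability by $(4\mathrm e/z^2)^k$.

For the second event, (3) and Markov's inequality give
$$\Pi\le\frac{8kz}{t_0}\cdot\frac{2t_0\sigma_i^2+D}{z^2(\sigma_i^2+D/t_0)}\le\frac{16k}z.$$
Taking $\mathrm e^\beta=z/32$ bounds its probability by $(32\mathrm e/z)^{k/2}$.

*Conclusion.* Each of the three probabilities is at most $(100/z)^{k/2}$. Put $z_1=100\mathrm e^4$. Since $K\le\mathrm e^k$, a union bound gives $\Pr[\Gamma_l>z]\le3\mathrm e^{-k}(z_1/z)^{k/2}$. Hence
$$\mathbf E(\Gamma_l^7-z_1^7)_+\le3\mathrm e^{-k}z_1^7\int_1^\infty u^{-k/14}\,du\le3\mathrm e^{-k}z_1^7.$$
By Markov's inequality, $\sum_l\Gamma_l^7\le2z_1^7(1+\log_2T)$ with probability at least $1-3\mathrm e^{-k}$. ∎

## B Comparison with earlier results

The advantages of Theorem 3 are as follows.

- It implies the adversarial, stochastic and corrupted bounds in Theorem 1 of Ito et al. (2022a). Part (b) attains them even for the realized regret with probability $1-1/T$.
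- It implies the bounds of Dann et al. (2023) for strongly observable graphs. This includes their version with the independence number of the bidirected subgraph: delete the one-way edges within $V_\circ$ and use the symmetric case.
- The same deletion recovers the individual-gap dependence of Rouyer et al. (2022), with $\ln K\ln T$ in place of $\ln^2T$. Our bound also adapts to variances and tolerates corruption.

Some earlier results are not subsumed.

- For symmetric graphs, Ito et al. (2024) have $\ln(\mathrm eK/\alpha)$ in place of $\ln K$, and a smaller argument inside $\ln T$.
- Ito et al. (2022a, 2024) allow an abstract self-bounding constraint on the regret. We assume conditional gaps, as Dann et al. (2023) do.
- For ordinary bandits, the bound of Ito et al. (2022b) has no term in $\sigma_{i^*}$ and has small constants. Our constants are large.
- The small-loss bound of Zhang et al. (2026) is incomparable with Remark 2.
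- Theorem 4 concerns one family of instances. On other graphs, purely stochastic algorithms can do better than $\kappa\ln T$ by playing highly informative arms (Marinov et al., 2022).
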